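\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=false]{hyperref}
\usepackage{enumitem}
\setenumerate[0]{label=(\alph*)}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\bp}{\bvec{p}}
\newcommand{\bq}{\bvec{q}}
\newcommand{\bd}{\bvec{d}}
\newcommand{\bt}{\bvec{t}}
\newcommand{\bc}{\bvec{c}}
\newcommand{\bu}{\bvec{u}}
\newcommand{\bv}{\bvec{v}}
\newcommand{\bx}{\bvec{x}}
\newcommand{\by}{\bvec{y}}
\newcommand{\bg}{\bvec{g}}
\newcommand{\bh}{\bvec{h}}
\newcommand{\be}{\bvec{e}}
\DeclareMathOperator{\mcc}{MCC}
\DeclareMathOperator{\mpc}{MPC}
\DeclareMathOperator{\ecc}{ECC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
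\DeclareMathOperator{\artanh}{artanh}

\title{Paired MCC: The Multiclass Correlation that is Monotone\\ in the Weights of Individual Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Observations are given individual weights so that a performance measure will favor classifiers that get the important ones right.
  But the multiclass versions of the Matthews Correlation Coefficient (MCC) can rise when an error is made heavier, and fall when a correct prediction is made heavier.
  We explain this failure and remove it.
  We define the \emph{paired MCC}, a correlation coefficient for any number of classes that equals the MCC for two classes.
  At or above chance level, it responds to every weight in the right direction, and a relative change of $\epsilon$ in the weights moves it by at most $\epsilon$.
  Our main theorem shows that this measure is essentially the only choice among those of degree at most two in the confusion matrix for fixed class sizes.
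  Every such measure that is continuous, chance-corrected, and monotone, and has the usual invariances, is the paired MCC times a factor depending only on the class sizes.
  In particular, no measure of degree one has these properties, so neither the multiclass MCC nor Cohen's kappa can be repaired by changing how it is normalized for class sizes.
  Finally, we prove that the usual MCC for $K\geq 3$ classes is monotone above the value $2(K-2)/(3K-5)$, and that this threshold is exact.
\end{abstract}

\section{Introduction}

The Matthews Correlation Coefficient (MCC) \cite{Ma1975} and its multiclass version, the Extended Correlation Coefficient (ECC) of Gorodkin \cite{Go2004}, are standard summaries of a confusion matrix.
Stoica and Babu \cite{StBa2024} studied two further multiclass versions, $\mpc_1$ and $\mpc_2$.
Cortez and Krishnamoorthy \cite{CoKr2025} recently formulated all four measures for observations that carry individual weights, such as the area of a parcel of land or the importance of a pixel.
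They had two aims.
A weighted measure should reward good performance on heavy observations, and it should not react strongly to small changes in the weights.

The first aim was examined in \cite{CoKr2025} through simulations.
At a minimum, it asks that making a correctly classified observation heavier should not lower the score, and that making an error heavier should not raise it.
Consider four observations with true classes $(1,1,2,2)$, predictions $(1,3,1,3)$, and weights $(10000,100,100,1)$.
Only the first prediction is correct, and all three multiclass measures equal $0$.
Now raise the weight of the last error from $1$ to $10000$.
The weighted accuracy is cut in half, yet the ECC climbs to $0.49$, $\mpc_1$ to $0.98$, and $\mpc_2$ to $0.33$.

The binary MCC never behaves in this way.
We ask whether some multiclass correlation meets both aims, how much freedom there is in choosing it, and when the existing measures can be trusted.

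\subsection{Our contributions}
\label{contributions}

For a weighted confusion matrix $C$ with row sums $p_i$ and column sums $q_i$, we define the \emph{paired MCC} as
\begin{equation}
  \label{eq:Phi}
  \Phi(C)=\frac{\sum_{i<j}\bigl(C_{ii}C_{jj}-C_{ij}C_{ji}\bigr)}
               {\sqrt{\sum_{i<j}p_ip_j}\ \sqrt{\sum_{i<j}q_iq_j}}\,.
\end{equation}
It equals the MCC for two classes, is the cosine of an angle between the two labelings, and is corrected for chance (Proposition \ref{prp:basic}).
We prove that it is monotone in every weight wherever it is nonnegative (Theorem \ref{thm:mono}), and that no continuous extension of the MCC can push this range below zero (Proposition \ref{prp:negative}).
We also give its exact range under uncertain weights, and a sharp robustness bound that does not depend on the number of observations, the number of classes, or their imbalance (Theorem \ref{thm:robust}).

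Our main result is a converse (Theorem \ref{thm:unique}).
We allow any measure that is a polynomial of degree at most two once the class sizes are fixed, with coefficients that depend on those sizes in an arbitrary way.
We show that monotonicity, together with the basic requirements listed in Section \ref{sec:req}, forces such a measure to be $\psi(\bp,\bq)\,\Phi$ with $\psi\geq0$ and $\psi(\bp,\bp)=1$.
It follows that degree one is impossible, that $\Phi$ is the largest monotone correlation of degree two in absolute value, and that $\Phi$ is the only monotone measure with the algebraic form of the MCC.

We then return to the existing measures (Section \ref{sec:thresholds}).
The ECC for $K\geq3$ classes is monotone above the exact threshold
\begin{equation}
  \label{eq:theta}
  \theta_K=\frac{2(K-2)}{3K-5},
\end{equation}
which increases from $1/2$ to $2/3$ (Theorem \ref{thm:ecc}).
In contrast, $\mpc_1$ fails to be monotone at values arbitrarily close to $1$, and $\mpc_2$ at values above $1-3/K$ (Proposition \ref{prp:mpc}).

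\subsection{Related work}
\label{rel_work}

The closest work is the axiomatic study of G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova \cite{GoZhTiPr2021}.
Our notion of monotonicity is a weak form of their strong monotonicity.
They showed that the binary MCC has this property, and that the ECC and Cohen's kappa do not; see also Opitz \cite{Op2024}.
Thus the existence of failures is known, but their extent was not determined.
The authors of \cite{GoZhTiPr2021} also observed that all the measures with a constant baseline in their study are linear for fixed class sizes.
Two of these, balanced accuracy and its symmetrization, are monotone for any number of classes.
But they are not continuous as a weight tends to zero, since an arbitrarily light observation counts as a full class when it is the only member of that class.
Theorem \ref{thm:unique} shows that linear measures cannot avoid this conflict.

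The ingredients of Eqn.~(\ref{eq:Phi}) are classical.
Correlations built from antisymmetric scores on pairs of observations go back to Daniels \cite{Da1944}, and the denominator is that of Kendall's $\tau_b$ for ordered categories \cite{Ke1945}.
Darroch and McCloud \cite{DaMc1986} used the odds ratios $C_{ii}C_{jj}/(C_{ij}C_{ji})$ to study agreement between observers.
Itai and Katz \cite{ItKa2022} discuss averaging the binary MCC over pairs of classes.
That average uses the same minors as $\Phi$, but normalizes each one separately, and it too is discontinuous as a class vanishes.
They also propose a normalized determinant, which can equal $1$ when every prediction is wrong.
We are not aware of an earlier study of $\Phi$ itself.

Thomas \cite{Th2026} points out that one-versus-rest true negatives include misclassified observations, which is the mechanism behind our opening example.
Foulle \cite{Fo2025} characterizes better-than-random multiclass models by a system of quadratic inequalities.
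Tran and Tran \cite{TrTr2026} compute certificates for comparisons of mean intersection over union under reweighting.

\section{Definitions}
\label{definitions}

\subsection{Weighted measures}

There are $N$ observations with positive weights $S=(S_1,\dots,S_N)$, true classes $\bt\in\{1,\dots,K\}^N$, and predictions $\bc\in\{1,\dots,K\}^N$.
As in \cite{CoKr2025}, we exclude constant labelings, for which the MCC is undefined.
Let $C_{ij}$ be the total weight of the observations with $t_n=i$ and $c_n=j$.
Thus a \emph{confusion matrix} is a nonnegative square matrix with at least two nonzero rows and at least two nonzero columns.
The confusion matrices of a given size form a convex set.
We call the off-diagonal entries \emph{errors}.

We write $\bd$ for the diagonal of $C$ and $s$ for the total weight.
The vectors $\bp$ and $\bq$ of row and column sums are the \emph{class sizes}.
The unit vectors are $\be_i$, the matrix of ones is $J$, and $\Vert\cdot\Vert$ is the Euclidean norm.
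With
\begin{equation}
  \label{eq:VAB}
  V=s\tr(C)-\langle\bp,\bq\rangle,\qquad A=s^2-\Vert\bp\Vert^2,\qquad B=s^2-\Vert\bq\Vert^2,
\end{equation}
and $\pi_k=\sqrt{p_k(s-p_k)q_k(s-q_k)}$, the weighted measures of \cite{CoKr2025} are
\[
  \ecc=R_K=\frac{V}{\sqrt{AB}},\qquad
  \mpc_1=\frac{V}{\sum_k\pi_k},\qquad
  \mpc_2=\frac1K\sum_k\frac{sC_{kk}-p_kq_k}{\pi_k},
\]
where a term with $\pi_k=0$ is set to $0$.
For the paired MCC we write
\[
  \sigma(\bx)=\sum_{i<j}x_ix_j,\qquad
  D(C)=\sum_{i<j}\bigl(C_{ii}C_{jj}-C_{ij}C_{ji}\bigr)=\frac{\tr(C)^2-\tr(C^2)}{2},
\]
so that $\Phi=D(C)/\sqrt{\sigma(\bp)\sigma(\bq)}$.
A superscript, as in $C^S$ or $\Phi^S$, indicates the weights in use.

\subsection{Requirements on a measure}
\label{sec:req}

A \emph{measure} is a real function $F$ on the confusion matrices of all sizes $K\geq2$.
We call it \emph{standard} if it satisfies the following conditions.
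\begin{enumerate}[label=(A\arabic*)]
  \item \emph{Invariance.} The value does not change when all weights are scaled by the same factor, the classes are renamed, or an empty class (a zero row and column) is appended.
  \item \emph{Continuity.} $F$ is continuous on the confusion matrices of each size.
  \item \emph{Chance correction.} $F=1$ on diagonal matrices, and $F=0$ on matrices of rank one, i.e., when the prediction is independent of the true class.
\end{enumerate}
Condition (A2) is a qualitative form of robustness.
It implies that an observation of negligible weight has a negligible effect.
The ECC and Cohen's kappa are standard.

We write $C\preceq C'$ if $C_{ii}\leq C'_{ii}$ for all $i$ and $C_{ij}\geq C'_{ij}$ for all $i\neq j$.
We move up in this order when we make a correct observation heavier, make an error lighter, or correct an error.
We also move up when two observations of the same true class exchange predictions so that the heavier one becomes correct in place of the lighter one.
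We say that $F$ is \emph{monotone at $C$} if $F(C')\geq F(C)$ for every confusion matrix $C'\succeq C$.
We say that $F$ is \emph{weight monotone} if it is monotone at every $C$ with $F(C)\geq0$.

A measure has \emph{degree at most $r$} if, for each choice of class sizes $(\bp,\bq)$, it agrees with a polynomial of degree at most $r$ on the matrices with those class sizes.
The polynomial may depend on $(\bp,\bq)$ in any way.
Accuracy, balanced accuracy, macro $F_1$, kappa, ECC, $\mpc_1$, and $\mpc_2$ all have degree one.
The adjusted Rand index, Pearson's $\chi^2$, and Kendall's $\tau_b$ have degree two.

Finally, $F$ is a \emph{correlation} if, for every $K$ and $S$, one can assign a Euclidean vector $\xi(\bt)$ to each nonconstant labeling $\bt$ so that the score of $\bc$ against $\bt$ is always $\langle\xi(\bt),\xi(\bc)\rangle$.

\section{The Paired MCC}
\label{sec:paired}

We first check that $\Phi$ keeps the familiar properties of the MCC.

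\begin{prop}
  \label{prp:basic}
  $\Phi$ is a standard measure of degree at most two, is a correlation, and equals $\mcc$ when $K=2$.
  We have $-1\leq\Phi\leq1$, and $\Phi=1$ only if $\bc=\bt$.
  For equal weights, the mean of $\Phi$ over all rearrangements of $\bc$ is exactly $0$.
\end{prop}

\begin{proof}
  For $K=2$, Eqn.~(\ref{eq:Phi}) is the usual formula for the MCC.
  The degree, (A1), and (A2) are clear.
  Condition (A3) holds because $D(\diag\bp)=\sigma(\bp)$ and the $2\times2$ minors of a rank one matrix vanish.

  Let $a(i,j)=\be_i\be_j^\top-\be_j\be_i^\top$.
  Let $f(\bt)$ be the vector with one matrix component $\frac12\sqrt{S_nS_{n'}}\,a(t_n,t_{n'})$ for each ordered pair $(n,n')$ of observations.
  Using brackets for indicators,
  \begin{equation}
    \label{eq:feature}
    \langle f(\bt),f(\bc)\rangle
    =\frac12\sum_{n,n'}S_nS_{n'}\bigl([t_n=c_n][t_{n'}=c_{n'}]-[t_n=c_{n'}][t_{n'}=c_n]\bigr)=D(C).
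  \end{equation}
  In particular, $\Vert f(\bt)\Vert^2=\sigma(\bp)$ and $\Vert f(\bc)\Vert^2=\sigma(\bq)$, so $\Phi$ is the cosine of the angle between $f(\bt)$ and $f(\bc)$.
  If $\Phi=1$, then $\sigma(\bd)\geq D(C)=\sqrt{\sigma(\bp)\sigma(\bq)}>0$.
  Now $\bd\leq\bp$ and $\bd\leq\bq$, and $\sigma$ is strictly increasing in each coordinate wherever it is positive.
  Hence $\bd=\bp=\bq$.
  Lastly, each term in Eqn.~(\ref{eq:feature}) changes sign when $c_n$ and $c_{n'}$ are exchanged, so its mean is $0$.
  For equal weights, a rearrangement does not change $\bq$.
\end{proof}

Thus a pair of observations from different classes counts positively when both predictions are correct, and negatively when the two labels are exchanged.
An error never earns credit as a true negative.

The next lemma collects two facts about $\sigma$.
They are special cases of Acz\'el's inequality and of an inequality of Marcus and Lopes \cite{MaLo1957}, and we include the short proofs.
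Let $\sigma(\bx,\by)=\frac12\sum_{i\neq j}x_iy_j$ and $\sigma_k(\bx)=\partial\sigma/\partial x_k=\sum_{i\neq k}x_i$.

\begin{lemma}
  \label{lem:sigma}
  Let $\bx$ and $\by$ be nonnegative vectors.
  \begin{enumerate}
    \item $\sigma(\bx,\by)\geq\sqrt{\sigma(\bx)\sigma(\by)}$, and hence $\sqrt{\sigma(\bx+\by)}\geq\sqrt{\sigma(\bx)}+\sqrt{\sigma(\by)}$.
    \item Where $\sigma(\bx)>0$, the function $H_k=\sigma/\sigma_k$ satisfies $\partial H_k/\partial x_l\geq0$ for all $l$, with equality for at most one $l$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \begin{enumerate}
    \item The vector $(\bx,\sqrt{2\sigma(\bx)})$ has norm $\sum_ix_i$, and similarly for $\by$.
    By the Cauchy-Schwarz inequality, $(\sum_ix_i)(\sum_iy_i)\geq\langle\bx,\by\rangle+2\sqrt{\sigma(\bx)\sigma(\by)}$, which is the first claim.
    The second follows from $\sigma(\bx+\by)=\sigma(\bx)+2\sigma(\bx,\by)+\sigma(\by)$.

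    \item We have $\partial H_k/\partial x_k=1$.
    For $l\neq k$, let $\bx''$ be $\bx$ with entries $k$ and $l$ removed, and let $\rho$ be the sum of its entries.
    Then $\sigma(\bx)=x_kx_l+(x_k+x_l)\rho+\sigma(\bx'')$ and $\sigma_k(\bx)=x_l+\rho$, so
    \[
      \frac{\partial H_k}{\partial x_l}=\frac{\rho^2-\sigma(\bx'')}{\sigma_k(\bx)^2}\geq\frac{\rho^2}{2\sigma_k(\bx)^2}.
    \]
    Since $\bx$ has at least two positive entries, $\rho=0$ only if its support is exactly $\{k,l\}$. \qedhere
  \end{enumerate}
\end{proof}

\begin{theorem}
  \label{thm:mono}
  $\Phi$ is weight monotone.
  If $0<\Phi(C)<1$, $C\preceq C'$, and $C\neq C'$, then $\Phi(C')>\Phi(C)$.
\end{theorem}

\begin{proof}
  Clearly $C\preceq C'$ implies $D(C)\leq D(C')$.
  This settles the case $\Phi(C)=0$.
  If $\Phi(C)>0$, it shows that $0<D\leq\sigma(\bd)$ on the whole segment from $C$ to $C'$.
  On this segment, for $i\neq j$ and for every $k$,
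  \begin{align*}
    \frac{\partial\log\Phi}{\partial C_{ij}}&=-\frac{C_{ji}}{D}-\frac1{2H_i(\bp)}-\frac1{2H_j(\bq)}<0,\\
    \frac{\partial\log\Phi}{\partial C_{kk}}&=\frac{\sigma_k(\bd)}{D}-\frac1{2H_k(\bp)}-\frac1{2H_k(\bq)}
      \geq\frac1{H_k(\bd)}-\frac1{2H_k(\bp)}-\frac1{2H_k(\bq)}\geq0.
  \end{align*}
  The last step uses Lemma \ref{lem:sigma}(b) with $\bd\leq\bp$ and $\bd\leq\bq$.
  If $\Phi(C)<1$, some error $C_{ij}$ is positive, so that $p_i>d_i$ and $q_j>d_j$.
  At least one of $\partial H_k/\partial x_i$ and $\partial H_k/\partial x_j$ is positive at $\bd$, and so the last step is strict at $C$.
\end{proof}

The restriction to nonnegative scores is necessary, because the binary MCC takes negative values.

\begin{prop}
  \label{prp:negative}
  Let $\tau>0$.
  A standard measure that is monotone at every $C$ with $F(C)>-\tau$ takes no negative values.
\end{prop}

\begin{proof}
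  Given $C$, append empty classes so that $K\geq4$.
  The rank one matrix $Z=(\be_1+\be_2)(\be_3+\be_4)^\top$ consists of errors, so $C+LZ\preceq C$ for $L>0$.
  As $L\to\infty$, we have $F(C+LZ)=F(C/L+Z)\to F(Z)=0$.
  Hence $F(C)\geq F(C+LZ)$ for large $L$, and $F(C)\geq0$.
\end{proof}

We now turn to robustness.
Let $\Phi_+=\max\{\Phi,0\}$, which is monotone at every confusion matrix by Theorem \ref{thm:mono}.

\begin{theorem}
  \label{thm:robust}
  Fix $\bt$ and $\bc$.
  \begin{enumerate}
    \item Let each weight $W_n$ vary in a compact interval of positive numbers.
    Then $\Phi_+^W$ is smallest when the correct observations have their lowest weights and the errors their highest, and is largest for the opposite choice.
    \item If $0<\epsilon<1$ and $|W_n-S_n|\leq\epsilon S_n$ for all $n$, then
    \[
      \bigl|\Phi_+^W-\Phi_+^S\bigr|\leq\epsilon\,\bigl(1-\Phi_+^S\,\Phi_+^W\bigr)\leq\epsilon.
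    \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  Part (a) is immediate from monotonicity.
  For Part (b), we may assume that $C^S$ is not diagonal.
  Let $C(\lambda)$ be $C^S$ with its diagonal multiplied by $e^\lambda$.
  Consider a value of $\lambda$ at which $\Phi=\Phi(C(\lambda))$ is positive, and set $u=\sqrt{\sigma(\bd)/\sigma(\bp)}$ and $v=\sqrt{\sigma(\bd)/\sigma(\bq)}$ for this matrix.
  By Lemma \ref{lem:sigma}(a),
  \begin{equation}
    \label{eq:ode}
    \frac{d\Phi}{d\lambda}=2uv-\Phi\left(\frac{\sigma(\bd,\bp)}{\sigma(\bp)}+\frac{\sigma(\bd,\bq)}{\sigma(\bq)}\right)
    \leq\frac{(u+v)^2}{2}-\Phi\,(u+v).
  \end{equation}
  An error $C_{ij}$ is at most $p_i-d_i$ and at most $q_j-d_j$.
  So $\sum_{i<j}C_{ij}C_{ji}$ is at most both $\sigma(\bp-\bd)$ and $\sigma(\bq-\bd)$, and the same lemma gives
  \[
    \sum_{i<j}C_{ij}C_{ji}\leq\sqrt{\sigma(\bp-\bd)\,\sigma(\bq-\bd)}\leq(1-u)(1-v)\sqrt{\sigma(\bp)\sigma(\bq)}.
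  \]
  Hence $\Phi\geq uv-(1-u)(1-v)$, i.e., $0\leq u+v\leq1+\Phi$.
  The right side of Eqn.~(\ref{eq:ode}) is convex in $u+v$.
  Checking the two endpoints gives $d\Phi/d\lambda\leq(1-\Phi^2)/2$.
  Therefore the continuous nondecreasing function $\artanh\Phi_+(C(\lambda))$ is Lipschitz with constant $1/2$.

  Let $\lambda_0=2\artanh\epsilon$, so that $e^{\lambda_0}=(1+\epsilon)/(1-\epsilon)$.
  Then
  \[(1+\epsilon)\,C(-\lambda_0)\preceq C^W\preceq(1-\epsilon)\,C(\lambda_0).\]
  By monotonicity, $|\artanh\Phi_+^W-\artanh\Phi_+^S|\leq\artanh\epsilon$.
  Now apply $\tanh$ to both sides.
\end{proof}

\begin{rmk}
  No extension of the MCC satisfies a better bound.
  The binary matrix with diagonal entries $1+\phi$ and errors $1-\phi$, where $0\leq\phi<1$, has $\mcc=\phi$.
  Scaling its diagonal by $1+\epsilon$ and its errors by $1-\epsilon$ gives $(\phi+\epsilon)/(1+\epsilon\phi)$, which is equality in the first inequality of Part (b).
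  We note that the bounds of order $\epsilon^2$ stated in \cite[Theorem 4.5]{CoKr2025} cannot hold.
  For the $3\times3$ matrix with diagonal entries $x$ and all errors equal to $1$, the three measures considered there equal $(x-1)/(x+2)$, which has a nonzero derivative.
\end{rmk}

\section{Uniqueness of the Paired MCC}
\label{sec:unique}

Throughout this section, $F$ is a standard, weight monotone measure of degree at most two, and $K\geq3$.
The idea is to add one class that is never predicted and another that is never true.
The errors involving these two classes let us change the class sizes without touching the rest of the matrix.

A \emph{bordered matrix} is a $(K+1)\times(K+1)$ matrix
\[
  M=\begin{bmatrix}X&\bx\\ \by^\top&z\end{bmatrix}
\]
with positive entries.
We call $X$ its \emph{core} and $(\bx,\by,z)$ its \emph{border}.
We regard $M$ as a confusion matrix on $K+2$ classes, in which the last row belongs to the true class $K+1$ and the last column to the predicted class $K+2$.
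The remaining row and column are zero.
Thus \emph{every border entry is an error}, including $z$.

Let $\omega(M)$ be the pair of vectors of row and column sums of $M$.
It ranges over the set $\Omega$ of pairs of positive $(K+1)$-vectors with equal totals, which is open in a linear space of dimension $2K+1$.
The map $M\mapsto(X,\omega(M))$ is the restriction of a linear isomorphism.
So the set $U_\omega$ of cores of bordered matrices with $\omega(M)=\omega$ is open.
It contains a rank one matrix, since there is a bordered matrix of rank one for every $\omega\in\Omega$.
By the assumption on the degree, there is a unique polynomial $Q_\omega$ of degree at most two such that
\[
  F(M)=Q_{\omega}(X)\quad\text{whenever }\omega(M)=\omega.
\]
This polynomial is determined linearly by its values at finitely many points of $U_\omega$, and these points remain in $U_{\omega'}$ for $\omega'$ near $\omega$.
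Hence, by (A2), its coefficients are continuous in $\omega$.

\begin{lemma}
  \label{lem:rankone}
  Each $Q_\omega$ is a homogeneous quadratic form, possibly zero, and $Q_\omega(\bu\bv^\top)=0$ for all $\bu,\bv\in\mathbb{R}^K$.
\end{lemma}

\begin{proof}
  Let $M$ have core $\bu\bv^\top$, with $\bu$ and $\bv$ positive, and any border.
  The matrix
  \begin{equation}
    \label{eq:Mlambda}
    M_\lambda=\begin{bmatrix}\bu\bv^\top&\lambda\bu\\ \lambda\bv^\top&\lambda^2\end{bmatrix}
  \end{equation}
  has rank one, so $F(M_\lambda)=0$.
  For large $\lambda$ we have $M_\lambda\preceq M$, which gives $F(M)\geq0$.
  For small $\lambda>0$ we have $M\preceq M_\lambda$, which then gives $F(M)\leq0$.
  So $Q_\omega(\bu\bv^\top)$ vanishes on a nonempty open set of pairs $(\bu,\bv)$, and hence for all of them.
  Scaling $\bu$ shows that each homogeneous part of $Q_\omega$ vanishes on all matrices $\bu\bv^\top$.
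  These matrices span $\mathbb{R}^{K\times K}$, so the constant and linear parts are zero.
\end{proof}

We show next that the class sizes affect this form only through a scalar.

\begin{lemma}
  \label{lem:ray}
  There is a quadratic form $Q\neq0$ such that every $Q_\omega$ is a nonnegative multiple of $Q$, and at least one is a positive multiple.
\end{lemma}

\begin{proof}
  Let $P_\omega$ be the symmetric bilinear form of $Q_\omega$, and let $\Omega^*=\{\omega:Q_\omega\neq0\}$, an open set.
  For $\omega\in\Omega^*$, the polynomial $P_\omega(\bu\bv^\top,\bvec{a}\bvec{b}^\top)$ in $(\bu,\bv,\bvec{a},\bvec{b})$ is not zero, because rank one matrices span.
  Consequently,
  \begin{equation}
    \label{eq:gradient}
    P_\omega(X,\cdot)\neq0\quad\text{for some rank one }X\in U_\omega.
  \end{equation}

  Write $\omega<\omega'$ if $\omega'-\omega$ consists of the row and column sums of a matrix with zero core and positive border.
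  Such differences form a nonempty open cone.
  Suppose that $\omega<\omega'$ and $\omega'\in\Omega^*$.
  Every $X\in U_\omega$ also lies in $U_{\omega'}$, where it has a heavier border.
  So weight monotonicity gives
  \[
    Q_\omega(X)\geq Q_{\omega'}(X)\quad\text{whenever }X\in U_\omega\text{ and }Q_{\omega'}(X)\geq0.
  \]
  Apply this to $X+\epsilon Y$, where $X\in U_\omega$ has rank one, and let $\epsilon\downarrow0$.
  Both forms vanish at $X$, so $P_{\omega'}(X,Y)>0$ implies $P_\omega(X,Y)\geq P_{\omega'}(X,Y)>0$.
  Thus, if the linear functional $P_{\omega'}(X,\cdot)$ is not zero, then $P_\omega(X,\cdot)$ is a positive multiple of it.
  In either case,
  \[
    P_\omega(X,Y)\,P_{\omega'}(X,Z)=P_\omega(X,Z)\,P_{\omega'}(X,Y)\quad\text{for all }Y,Z.
  \]
  This polynomial identity holds for $X=\bu\bv^\top$ with $(\bu,\bv)$ in an open set, and hence for all $(\bu,\bv)$.
  It says that the rational function
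  \[
    \frac{P_\omega(\bu\bv^\top,\bvec{a}\bvec{b}^\top)}{P_{\omega'}(\bu\bv^\top,\bvec{a}\bvec{b}^\top)}
  \]
  does not depend on $(\bvec{a},\bvec{b})$.
  By the symmetry of the two bilinear forms, it does not depend on $(\bu,\bv)$ either.
  So $Q_\omega$ is a constant multiple of $Q_{\omega'}$.
  The constant is positive, since the nonzero polynomial map $(\bu,\bv)\mapsto P_{\omega'}(\bu\bv^\top,\cdot)$ cannot vanish at all rank one matrices in $U_\omega$.

  Given $\omega_0\in\Omega^*$, choose $\omega'\in\Omega^*$ with $\omega_0<\omega'$.
  The set $\{\omega\in\Omega:\omega<\omega'\}$ is a neighborhood of $\omega_0$.
  Hence the ray spanned by $Q_\omega$ is locally constant on $\Omega^*$.
  It remains to prove that $\Omega^*$ is nonempty and connected.

  Let $\mathcal{M}^+$ be the set of bordered matrices with $F>0$.
  By Eqn.~(\ref{eq:gradient}) and Lemma \ref{lem:rankone}, a nonzero $Q_\omega$ takes positive values on $U_\omega$.
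  So $\Omega^*$ is the image of $\mathcal{M}^+$ under $M\mapsto\omega(M)$.
  Let $M^\epsilon$ be $M$ with every error multiplied by $\epsilon$.
  Since $M^0$ is a diagonal confusion matrix, $F(M^\epsilon)\to1$ as $\epsilon\downarrow0$, uniformly for $M$ in a compact set of bordered matrices.
  In particular, $\mathcal{M}^+$ is nonempty.
  If $M_1,M_2\in\mathcal{M}^+$, then $M_1^\epsilon$ and $M_2^\epsilon$ lie in $\mathcal{M}^+$ for $0<\epsilon\leq1$ by weight monotonicity, and the segment between them lies in $\mathcal{M}^+$ for small $\epsilon$.
  So $\mathcal{M}^+$ is path connected, and so is $\Omega^*$.
\end{proof}

\begin{lemma}
  \label{lem:QisD}
  $Q$ is a positive multiple of $D$.
\end{lemma}

\begin{proof}
  Write $Q(X)=\sum\kappa(i,k;j,l)X_{ij}X_{kl}$ with $\kappa(i,k;j,l)=\kappa(k,i;l,j)$.
  Comparing coefficients in $Q(\bu\bv^\top)=0$ shows that $\kappa$ is antisymmetric in $(i,k)$, and hence also in $(j,l)$.
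  By (A1) and Lemma \ref{lem:ray}, renaming the classes $1,\dots,K$ multiplies $Q$ by a positive number.
  This number is $1$ because a permutation has finite order, so $\kappa$ is invariant under renaming.
  If $\{i,k\}$ and $\{j,l\}$ are disjoint, exchanging the names $i$ and $k$ shows that $\kappa(i,k;j,l)=0$.
  Every other coefficient is $0$, $\pm\kappa(1,2;1,2)$, or $\pm\kappa(1,2;1,3)$.
  Hence there are constants $\alpha$ and $\beta$ with
  \[
    Q(X)=\alpha D(X)+\beta\sum_{i,k,l\text{ distinct}}\bigl(X_{ii}X_{kl}-X_{il}X_{ki}\bigr).
  \]

  Let $\bu$ be a positive vector with sum $1$, and take $\bv=\bu$ in Eqn.~(\ref{eq:Mlambda}).
  Replacing the core of $M_\lambda$ by $(1-\lambda)\diag\bu+\lambda\bu\bu^\top$ preserves the class sizes, and the score of the new matrix tends to $1$ as $\lambda\downarrow0$.
  So $\omega(M_\lambda)\in\Omega^*$ for some small $\lambda$, and near this $M_\lambda$ the sign of $F$ is the sign of $Q$ on the core.
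  Increasing the error $X_{12}$ cannot make $F$ positive, since weight monotonicity would then give $F(M_\lambda)>0$.
  Therefore
  \[
    \frac{\partial Q}{\partial X_{12}}(\bu\bu^\top)=-\alpha u_1u_2+\beta\sum_{i\geq3}u_i(u_i-u_1-u_2)\leq0.
  \]
  By scaling and continuity, this holds for all nonnegative $\bu$.
  The choices $\bu=\be_3$, $\bu=2\be_1+\be_3$, and $\bu=\be_1+\be_2$ give $\beta\leq0$, $\beta\geq0$, and $\alpha\geq0$, respectively.
  Since $Q\neq0$, we get $\alpha>0$.
\end{proof}

We now present the main result.
The paired MCC satisfies all of its hypotheses, by Proposition \ref{prp:basic} and Theorem \ref{thm:mono}.

\begin{theorem}
  \label{thm:unique}
  Let $F$ be a standard, weight monotone measure of degree at most two.
  \begin{enumerate}
    \item There is a function $\psi\geq0$ of the class sizes alone, with $\psi(\bp,\bp)=1$, such that
    \[F(C)=\psi(\bp,\bq)\,\Phi(C)\quad\text{for every confusion matrix }C.\]
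    \item $F$ does not have degree at most one.
    \item If $F$ is a correlation, then $|F|\leq|\Phi|$ everywhere.
    \item Suppose that for each $K$ we have $F(C)=P(C)/\bigl(\nu(\bp)\nu(\bq)\bigr)$, where $P$ is a fixed polynomial of degree at most two and $\nu$ is any positive function.
    Then $F=\Phi$.
  \end{enumerate}
\end{theorem}

Thus the only freedom in such a measure is how to treat a mismatch between the true and the predicted class sizes.
When these agree, its value must be $\Phi$.
The form in Part (d) is that of the MCC, the ECC, and Kendall's $\tau_b$.

\begin{proof}
  By appending an empty class, we may assume $K\geq3$.
  \begin{enumerate}
    \item By Lemmas \ref{lem:ray} and \ref{lem:QisD}, $F(M)=\gamma(\omega(M))D(X)$ on bordered matrices, with $\gamma\geq0$.
    Let $C$ and $C'$ be positive $K\times K$ matrices with the same class sizes.
    Give each of them the border with all entries equal to $\epsilon$, and let $\epsilon\downarrow0$.
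    By (A1) and (A2),
    \[
      F(C)D(C')=F(C')D(C),\qquad F(C)D(C)\geq0,\qquad D(C)=0\ \Rightarrow\ F(C)=0.
    \]
    The first two relations extend to all confusion matrices on replacing $C$ and $C'$ by $C+\epsilon J$ and $C'+\epsilon J$ and taking limits.
    For the third, let $D(C)=0$.
    Then $D(C+\epsilon I)>0>D(C+\epsilon(J-I))$.
    So $D$ vanishes at an interior point of the segment between these two matrices.
    That point is a positive matrix, so $F$ vanishes there, and $F(C)=0$ by continuity.

    The three relations show that $F$ is a nonnegative multiple of $\Phi$ on the matrices with any given class sizes.
    Evaluating at $\diag\bp$ gives $\psi(\bp,\bp)=1$.

    \item By Part (a), $F=\Phi$ on the $3\times3$ permutation matrices.
    The values on the even ones are $1,0,0$, and the value on each odd one is $-1/3$.
    Both triples of matrices have sum $J$, so an affine function would have the same sum on both.

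    \item By continuity, it suffices to show that $\psi(\bp,\bq)\leq1$ for positive $\bp$ and $\bq$.
    Choose $\delta>0$ so small that $\bvec{r}=\delta(2\be_1+\be_2+\be_3)$ is below $\bp$ and $\bq$ in every entry.
    Take four observations of weight $\delta$, followed by further weighted observations that have two labelings with class sizes $\bp-\bvec{r}$ and $\bq-\bvec{r}$.
    For signs $\eta,\zeta\in\{1,-1\}$, label the first two observations $(1,2)$ or $(2,1)$ according to $\eta$, and the next two $(1,3)$ or $(3,1)$ according to $\zeta$.
    Completing these labels in the two given ways yields labelings $\bt^{\eta\zeta}$ with class sizes $\bp$ and $\bc^{\eta\zeta}$ with class sizes $\bq$.

    Let $f$ be as in Eqn.~(\ref{eq:feature}).
    In $\sum\eta\zeta f(\bt^{\eta\zeta})$, the component of a pair of observations cancels unless one is among the first two and the other is among the next two.
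    The same holds for $\bc^{\eta\zeta}$, so
    \[
      \bvec{w}=\sum\eta\zeta\,f(\bt^{\eta\zeta})=\sum\eta\zeta\,f(\bc^{\eta\zeta}).
    \]
    The component of $\bvec{w}$ for the first and third observations is $\frac\delta2\bigl(a(2,3)-a(1,3)-a(2,1)\bigr)\neq0$.
    Now let $\xi$ represent $F$, and set $\xi_t=\sum\eta\zeta\,\xi(\bt^{\eta\zeta})$ and $\xi_c=\sum\eta\zeta\,\xi(\bc^{\eta\zeta})$.
    By Part (a) and Eqn.~(\ref{eq:feature}),
    \[
      \Vert\xi_t\Vert^2=\frac{\Vert\bvec{w}\Vert^2}{\sigma(\bp)},\qquad
      \Vert\xi_c\Vert^2=\frac{\Vert\bvec{w}\Vert^2}{\sigma(\bq)},\qquad
      \langle\xi_t,\xi_c\rangle=\frac{\psi(\bp,\bq)\,\Vert\bvec{w}\Vert^2}{\sqrt{\sigma(\bp)\sigma(\bq)}}.
    \]
    The Cauchy-Schwarz inequality gives $\psi(\bp,\bq)\leq1$.

    \item By Part (a), $P(C)=\gamma(\bp,\bq)D(C)$ for some function $\gamma$.
    The matrix $Y=I-J/K$ has zero row and column sums, and $D(Y)=\binom{K-1}{2}\neq0$.
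    For positive $C$, compare the coefficients of $\epsilon^2$ in $P(C+\epsilon Y)=\gamma(\bp,\bq)D(C+\epsilon Y)$.
    The one on the left does not depend on $C$, so $\gamma$ is constant on positive class sizes.
    Evaluating $F$ at $\diag\bp$ gives $\nu(\bp)^2=\gamma\,\sigma(\bp)$.
    So $F=\Phi$ on positive matrices, and everywhere by continuity. \qedhere
  \end{enumerate}
\end{proof}

\begin{rmk}
  \label{rmk:four}
  Part (b) needs only four classes and does not need (A1).
  The proof of Lemma \ref{lem:rankone} works for $2\times2$ cores, and shows that a measure of degree at most one vanishes on all bordered matrices.
  This contradicts $F(M^\epsilon)\to1$.
\end{rmk}

\section{Thresholds for the Existing Multiclass Measures}
\label{sec:thresholds}

We now determine how high the ECC must be before it responds correctly to every weight.
Let $K\geq3$ and $R=R_K$, with $V$, $A$, and $B$ as in Eqn.~(\ref{eq:VAB}).
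In this section we set
\[
  m=K-2,\qquad\lambda=1+\frac1m\in(1,2],\qquad\text{so that}\qquad\theta_K=\frac{2}{2+\lambda}\geq\frac12.
\]
The errors are the easier case.

\begin{lemma}
  \label{lem:errors}
  If $R>1/2$ and $i\neq j$, then $\partial R/\partial C_{ij}<0$.
\end{lemma}

\begin{proof}
  Scale so that $s=1$, and consider the nonzero vectors $\bx=\be_i-\bp$ and $\by=\be_j-\bq$.
  The derivatives of $V/s$, $A/s$, and $B/s$ with respect to $C_{ij}$ are $\langle\bx,\by\rangle$, $\Vert\bx\Vert^2$, and $\Vert\by\Vert^2$.
  Hence
  \[
    \frac{\partial R}{\partial C_{ij}}
    =\frac{\langle\bx,\by\rangle}{\sqrt{AB}}-\frac R2\left(\frac{\Vert\bx\Vert^2}{A}+\frac{\Vert\by\Vert^2}{B}\right)
    \leq\frac{\langle\bx,\by\rangle-R\,\Vert\bx\Vert\,\Vert\by\Vert}{\sqrt{AB}}.
  \]
  Since $x_i=\sum_{k\neq i}p_k$, we have $\Vert\bx\Vert^2\geq2\sum_{k\neq i}p_k^2$, and similarly for $\by$.
  The terms $i$ and $j$ of the inner product are not positive, so $\langle\bx,\by\rangle\leq\sum_{k\neq i,j}p_kq_k\leq\frac12\Vert\bx\Vert\,\Vert\by\Vert$.
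\end{proof}

For the diagonal entries we need more notation.
Let $\bg=\bp-\bd$ and $\bh=\bq-\bd$.
Both vectors have sum $E=s-\tr(C)$, the total weight of the errors.
We call $C$ \emph{reduced} if $s=1$, $E>0$, $h_1=0$, and $\bg$ and $\bh$ have disjoint supports.
For a reduced matrix, let
\[
  v=\frac{\langle\bd,\bh\rangle}{E}=\frac{\langle\bp,\bh\rangle}{E},\qquad z=\sum_{k\geq2}d_k-v.
\]
Here $v$ is a weighted average of $d_2,\dots,d_K$, so $z\geq0$.
Also, $C_{11}+z+v+E=1$.
We will use the following inequality.
If $\bx\in\mathbb{R}^{m+1}$ has sum $\rho$, and $v$ is any weighted average of its entries, then
\begin{equation}
  \label{eq:norm}
  \Vert\bx\Vert^2\geq v^2+\frac{(\rho-v)^2}{m}.
\end{equation}
Indeed, this follows from the Cauchy-Schwarz inequality when $v$ is an entry of $\bx$, and the right side is convex in $v$.

\begin{lemma}
  \label{lem:reduce}
  Suppose that $\partial R/\partial C_{11}<0$ at $C$.
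  Then there is a reduced confusion matrix with score at least $R(C)$ for which
  \begin{equation}
    \label{eq:bad}
    C_{11}=0,\qquad z>0,\qquad E>\lambda z+v.
  \end{equation}
\end{lemma}

\begin{proof}
  Scale so that $s=1$, and let $a=1-p_1>0$ and $b=1-q_1>0$.
  Differentiating Eqn.~(\ref{eq:VAB}) gives
  \begin{equation}
    \label{eq:Delta}
    \Delta:=\sqrt{AB}\,\frac{\partial R}{\partial C_{11}}=a+b-E-V\left(\frac aA+\frac bB\right).
  \end{equation}
  We have $A\leq1-p_1^2\leq2a$ and likewise $B\leq2b$.
  So increasing the trace while fixing the class sizes increases $R$ and does not increase $\Delta$.
  The largest trace is attained when $d_k=\min\{p_k,q_k\}$ for all $k$, by $\diag\bd+\bg\bh^\top/E$ if $\bp\neq\bq$ and by $\diag\bp$ otherwise.
  The latter case cannot occur, because $\Delta=0$ at a diagonal matrix.
  After transposing if necessary, we may therefore assume that $C$ is reduced.

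  We next estimate $\Delta$ for an arbitrary reduced matrix.
  Let $\bar q=\langle\bq,\bh\rangle/E=v+\Vert\bh\Vert^2/E\leq v+E$.
  From
  \begin{equation}
    \label{eq:AVBV}
    A-V=E-\langle\bp,\bg-\bh\rangle,\qquad B-V=E+\langle\bq,\bg-\bh\rangle,
  \end{equation}
  we get
  \[
    \Delta=\sum_kg_k(\Lambda_k-1),\qquad\text{where}\qquad
    \Lambda_k=\frac{a(1-p_k+v)}{A}+\frac{b(1+q_k-\bar q)}{B}.
  \]
  For $k\neq1$, the inequality $(1-p_1-p_k)^2\geq0$ gives $2a(1-p_k)\geq1-p_1^2-p_k^2\geq A$.
  In the same way $2b(1-q_l)\geq B$ for $l\neq1$, and averaging with the weights $h_l/E$ gives $2b(1-\bar q)\geq B$.
  So $\Lambda_k\geq1$ for $k\neq1$.
  Thus $\Delta<0$ requires $g_1>0$ and $\Lambda_1<1$.

  To estimate $\Lambda_1$, let a prime denote the removal of the first entry of a vector.
  Apply Eqn.~(\ref{eq:norm}) to $\bp'$, and use $a\geq z+v$ and $2/m\leq\lambda$, to get
  \[
    A=2a-a^2-\Vert\bp'\Vert^2\leq a\,(2-\lambda a+2v/m)\leq a\,(2-\lambda z).
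  \]
  Let $Y=b(1+q_1-\bar q)$.
  We have $q_1=C_{11}$, $b=z+v+E$, and $\Vert\bq'\Vert^2=E\bar q+Ev+\Vert\bd'\Vert^2$.
  Applying Eqn.~(\ref{eq:norm}) to $\bd'$ gives
  \[
    B-Y=b\bar q-\Vert\bq'\Vert^2\leq(z+v)(v+E)-Ev-v^2-\frac{z^2}{m}=z\,(b-\lambda z).
  \]
  In summary,
  \begin{equation}
    \label{eq:Lambda1}
    \Lambda_1\geq\frac{z+2v}{2-\lambda z}+\frac YB,\qquad B\leq Y+z\,(b-\lambda z),\qquad Y\geq b\,(2C_{11}+z).
  \end{equation}
  We draw two conclusions.
  If $z=0$, then $\Lambda_1\geq1$.
  If $C_{11}\geq1-\lambda z/b$, then $B\leq Y+zbC_{11}\leq(1+z/2)Y$, so that $\Lambda_1\geq z/2+1/(1+z/2)\geq1$.

  Return to our matrix with $\Delta<0$, for which we now know that $g_1>0$ and $z>0$.
  Let $C(x)$ be $C$ with its $(1,1)$ entry replaced by $x\geq0$.
  Even $C(0)$ is a confusion matrix.
  It has two nonzero rows since $g_1>0$ and $\bd'\neq\bvec{0}$, and it has two nonzero columns since $z=0$ if $\bq'$ has only one nonzero entry.
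  After scaling to total weight $1$, each $C(x)$ is reduced, the ratio $z/b>0$ does not depend on $x$, and the $(1,1)$ entry tends to $1$ as $x\to\infty$.
  So $dR/dx\geq0$ for large $x$.

  Along $C(x)$, the quantities $V$, $A$, and $B$ are affine in $x$.
  With dots denoting derivatives, $dR/dx$ has the sign of $2\dot VAB-V(\dot AB+A\dot B)$.
  The terms in $x^2$ cancel, so this expression is affine as well.
  It is negative at $x=C_{11}$ and nonnegative for large $x$, and hence negative on $[0,C_{11}]$.
  Therefore $R(C(0))\geq R(C)$, and the derivative is still negative at $C(0)$.
  We may thus assume that $C_{11}=0$, so that $b=1$ and $Y\geq z$.

  Since $\Lambda_1<1$, Eqn.~(\ref{eq:Lambda1}) forces $\lambda z<1$.
  Then $B\leq(2-\lambda z)Y$, and
  \[
    1>\Lambda_1\geq\frac{1+z+2v}{2-\lambda z}.
  \]
  As $z+v+E=1$, this rearranges to $E>\lambda z+v$.
\end{proof}

\begin{lemma}
  \label{lem:bound}
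  A reduced confusion matrix that satisfies Eqn.~(\ref{eq:bad}) has $R\leq\theta_K$.
\end{lemma}

\begin{proof}
  We may assume $V>0$.
  Let $\mu=\langle\bd,\bg\rangle/E$, so that $0\leq\mu\leq z+v$.
  By Eqn.~(\ref{eq:norm}) and $z+v+E=1$,
  \[
    V=z+v-\Vert\bd\Vert^2-Ev-E\mu\leq V_0-E\mu,\qquad\text{where}\quad V_0=z\bigl(E+2v+(2-\lambda)z\bigr).
  \]
  Since $\Vert\bg\Vert,\Vert\bh\Vert\leq E$, Eqn.~(\ref{eq:AVBV}) gives $A-V\geq E(z+2v-\mu)\geq0$ and $B-V\geq E(z+\mu)$.
  Hence
  \[
    \frac1{R^2}=\left(1+\frac{A-V}{V}\right)\left(1+\frac{B-V}{V}\right)
    \geq\frac{\bigl(V_0+E(z+2v)-2E\mu\bigr)\,(V_0+Ez)}{(V_0-E\mu)^2}.
  \]
  The logarithmic derivative of the right side with respect to $\mu$ is
  \[
    \frac{2E}{V_0-E\mu}-\frac{2E}{V_0-E\mu+E(z+2v-\mu)}\geq0,
  \]
  so the bound remains valid with $\mu$ replaced by $0$.
  With $y=v/z$ and $\rho=Ez/V_0$, it reads
  \[
    \frac1{R^2}\geq\bigl(1+\rho(1+2y)\bigr)(1+\rho),\qquad\text{where}\quad
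    \rho=\frac{E}{E+2v+(2-\lambda)z}\geq\frac{\lambda+y}{2+3y}
  \]
  by Eqn.~(\ref{eq:bad}).
  Let $L=2+\lambda\leq4$.
  Then
  \begin{align*}
    \frac{(2+3y)^2}{R^2}&\geq(L+2Ly+2y^2)(L+4y)=L^2+(2L^2+4L)y+10Ly^2+8y^3\\
    &\geq L^2+3L^2y+\tfrac94L^2y^2=\frac{L^2(2+3y)^2}{4}.
  \end{align*}
  So $R\leq2/L=\theta_K$.
\end{proof}

\begin{theorem}
  \label{thm:ecc}
  For $K\geq3$, the $\ecc$ is monotone at every confusion matrix with $R_K>\theta_K$.
  This statement is false if $\theta_K$ is replaced by any smaller number.
\end{theorem}

Thus the behavior sought in \cite{CoKr2025} is guaranteed, for any number of classes, once the ECC is at least $2/3$.

\begin{proof}
  By Lemmas \ref{lem:errors}--\ref{lem:bound} and the symmetry between classes, $\partial R/\partial C_{kk}\geq0$ and $\partial R/\partial C_{ij}\leq0$ for $i\neq j$ wherever $R>\theta_K$.
  On the segment from $C$ to $C'\succeq C$, the score is therefore nondecreasing as long as it exceeds $\theta_K$.
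  So it never falls below $R(C)$.

  For sharpness, let $C_{12}=1-\tau$, let $C_{kk}=\tau/m$ for $3\leq k\leq K$, and let all other entries be zero.
  Then $V=\tau(1-\tau/m)$ and $A=B=\tau(2-\lambda\tau)$, and Eqn.~(\ref{eq:Delta}) gives
  \[
    R=\frac{1-\tau/m}{2-\lambda\tau},\qquad\Delta=(1-\tau)\left(\frac{1+\tau}{2-\lambda\tau}-1\right).
  \]
  For $0<\tau<m/(2m+1)$ we have $\Delta<0$, so a small increase in $C_{11}$ lowers the score.
  As $\tau$ approaches $m/(2m+1)$, the score tends to $2m/(3m+1)=\theta_K$.
\end{proof}

The other two measures offer no comparable guarantee.

\begin{prop}
  \label{prp:mpc}
  Let $K\geq3$.
  Then $\mpc_1$ fails to be monotone at matrices with scores arbitrarily close to $1$, and $\mpc_2$ fails to be monotone at a matrix with score greater than $1-3/K$.
\end{prop}

\begin{proof}
  All unspecified entries are zero.
  Let $C_{11}=C_{22}=L$, $C_{31}=1$, and $C_{33}=x$.
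  At $x=0$ we have $\mpc_1\to1$ as $L\to\infty$.
  For fixed $L$, the term $\pi_3=\sqrt{2L(2L+1)x(1+x)}$ has infinite slope at $x=0$, while $V>0$ and the other terms are smooth.
  So a small increase in $x$ lowers $\mpc_1$.

  Next let $C_{11}=C_{13}=C_{21}=1$, $C_{23}=y$, and $C_{kk}=1$ for $k\geq4$.
  Then
  \[
    K\cdot\mpc_2=K-3+\frac{y+K-4}{2(y+K-2)},
  \]
  which is strictly increasing in the error $y$ and exceeds $K-3$ at $y=2$.
\end{proof}

\section{Computational Results}
\label{computations}

We evaluate the measures on two small examples with $K=3$, using the weight levels $1$, $100$, and $10000$ from the experiments in \cite{CoKr2025}.
The first is the example of the Introduction, with $\bt=(1,1,2,2)$, $\bc=(1,3,1,3)$, and weights $(10000,100,100,w)$.
Here $w$ is the weight of an error.
The second has $\bt=(1,1,3)$, $\bc=(1,2,3)$, and weights $(w,10000,100)$.
Here $w$ is the weight of a correct prediction.
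Table \ref{tab:examples} lists the values given by the formulas of Section \ref{definitions}.

\begin{table}[ht!]
  \centering
  \begin{tabular}{lr|ccccc}
    Observation varied & $w$ & Accuracy & $\ecc$ & $\mpc_1$ & $\mpc_2$ & $\Phi$\\ \hline
    Misclassified & $1$     & $0.980$ & $0$     & $0$     & $0$     & $0$\\
                  & $100$   & $0.971$ & $0.245$ & $0.490$ & $0.163$ & $0$\\
                  & $10000$ & $0.495$ & $0.490$ & $0.980$ & $0.327$ & $0$\\ \hline
    Correct       & $1$     & $0.010$ & $0.498$ & $0.909$ & $0.334$ & $0.0001$\\
                  & $100$   & $0.020$ & $0.358$ & $0.505$ & $0.337$ & $0.007$\\
                  & $10000$ & $0.502$ & $0.105$ & $0.185$ & $0.357$ & $0.070$
  \end{tabular}
  \caption{Weighted scores as the weight $w$ of a single observation grows.}
  \label{tab:examples}
\end{table}

In the first example, all three existing measures reward the heavier error.
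The constant value $\Phi=0$ is forced here for every standard, weight monotone measure, whatever its degree.
Indeed, each matrix lies below the rank one matrix with $w=1$, and above the rank one matrix obtained by multiplying $C_{13}$ by $w$.
In the second example, the ECC and $\mpc_1$ lose about four fifths of their value while the weighted accuracy rises from $1\%$ to $50\%$.
The paired MCC increases throughout.

\section{Discussion}
\label{sec_disc}

A weighted measure should be robust to the weights and should respond to them in the right direction.
For chance-corrected measures on four or more classes, we have shown that these aims are incompatible in degree one.
In degree two they are compatible, and for standard measures they determine the score up to a function of the class sizes.
The resulting measure takes $O(K^2)$ operations to compute from the confusion matrix, as does the ECC.

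The scale of $\Phi$ differs from that of the ECC.
For $K$ equal classes with accuracy $a$ and evenly spread errors, let $b=(1-a)/(K-1)$.
Then $R_K=a-b$ while $\Phi=a^2-b^2$, so with many classes it is $\sqrt{\Phi_+}$ that is close to the ECC.

Our uniqueness theorem does not cover higher degrees, where there are other standard, weight monotone measures, such as $\Phi^3$.
Remark \ref{rmk:four} also leaves open whether a continuous, chance-corrected, weight monotone measure of degree one exists for exactly three classes.
Finally, Theorem \ref{thm:robust}(a) gives the exact range of one score.
Finding the exact range of the difference between the scores of two classifiers under a common reweighting is a natural next problem.

\end{document}
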